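\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\yy}{\mathfrak{y}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
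\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\van}{van}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Gr}{Gr}

\title[Entropy Formula for Algebraically Constrained DLNs]
{On the Entropy Formula for Deep Linear Networks with Algebraically
Constrained Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove an entropy formula, at all widths and ranks, for every Deep Linear
Network whose layers range over real algebraic sets closed under products and
adjoints. It contains the known formulas over $\R$, $\C$, and $\HH$, gives an
octonionic analogue, and for complex networks is evaluated by characteristic
classes.
\end{abstract}

\maketitle

\section{Overview}

This paper determines the Boltzmann entropy of a deep linear network (DLN)
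whose layers have arbitrary sizes and obey algebraic constraints. The entropy
measures how many balanced parameters represent a given linear map. For
unconstrained square layers with invertible product, it was computed over $\R$
by Menon and Yu \cite{MY}, and over $\C$ and $\HH$ by Contreras, Nahas, and
Kotwal \cite{CNK}.

Fix a depth $N\ge2$ and real Euclidean spaces $V_0,\dots,V_N$. An
\emph{architecture} is a family of real algebraic sets
$\LL_{pq}\subset\Hom(V_q,V_p)$, $0\le p,q\le N$, such that
\begin{equation}\label{eq:architecture}
\LL_{pq}\LL_{qs}\subset\LL_{ps},\qquad \LL_{pq}^*=\LL_{qp}.
\end{equation}
The $p$th layer $W_p$ ranges over $\LL_{p,p-1}$. These sets need not be linear
or smooth. There are three basic families of examples.
\begin{enumerate}
\item[(A)] $V_p=\F^{d_p}$ with $\F\in\{\R,\C,\HH\}$, and $\LL_{pq}$ consists
of all $d_p\times d_q$ matrices over $\F$. More generally, one may take the
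equivariant maps between orthogonal representations of a group.
\item[(B)] $V_p=V$, and $\LL_{pq}$ is the Zariski closure in $\Hom(V,V)$ of a
real algebraic group $G=G^*\subset GL(V)$, such as a symplectic or Lorentz
group. If the product of the layers is invertible, they all lie in $G$.
\item[(C)] $V_p=\C^{d_p}$, and $Y_p\subset\Gr(r,V_p)$ is a projective variety
of permitted $r$-dimensional subspaces. A complex matrix $W$ lies in
$\LL_{pq}$ if $\ran W$ is contained in a member of $Y_p$ and $\ran W^*$ in a
member of $Y_q$.
\end{enumerate}

The \emph{balanced factorizations} of an end-to-end matrix $X\in\LL_{N0}$ form
the set
\[
\OO_X:=\left\{(W_N,\dots,W_1):
\begin{array}{l}
W_p\in\LL_{p,p-1},\quad W_N\cdots W_1=X,\\
W_{p+1}^*W_{p+1}=W_pW_p^*\ \ (1\le p\le N-1)
\end{array}\right\}.
\]
This is a compact real algebraic set. When it is nonempty, the entropy is
\[
S(X):=\log\vol(\OO_X).
\]
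Volume always means Hausdorff measure in the dimension of the set. It is
computed from the pairing $\inner AB=\kappa\tr_\R(A^*B)$ on each layer, where
$\kappa>0$ is fixed. For matrices over $\F$ we put $\beta=\dim_\R\F$ and
$\kappa=1/\beta$, which gives the pairing $\operatorname{Re}\tr(A^*B)$ of
\cite{CNK}.

\subsection{Main result}

Let $E=(\ker X)^\perp$, let $e$ be the orthogonal projection onto $E$, and set
\[
\Lambda:=(X^*X)^{1/(2N)},\qquad H:=\tfrac12\log\bigl(X^*X|_E\bigr).
\]
We attach to $X$ the sets
\[
G:=\{g\in\LL_{00}:g=ege,\ g|_E\text{ is invertible}\},\qquad
\UU_p:=\{u\in\LL_{p0}:u^*u=e\}.
\]
The elements of $\UU_p$ are called \emph{frames}. By Lemma~\ref{lem:powers},
$G$ is a closed subgroup of $GL(E)$ that is stable under adjoints. Put
$K=G\cap O(E)$, and split the Lie algebra of $G$ into skew and symmetric
parts, $\fg=\fk\oplus\fp$. Then $H\in\fp$. Choose a maximal abelian subspace
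$\fa\subset\fp$ containing $H$. Let $R^+$ be a set of positive roots of $\fa$
in $\fg$, with multiplicities $m_\alpha$, and let $\fm$ be the centralizer of
$\fa$ in $\fk$. Define $H_\alpha\in\fa$ by $\inner{H_\alpha}{h}=\alpha(h)$ for
$h\in\fa$.

For a linear space $\mathcal T$ of maps defined on $E$, let
$\delta(\mathcal T)$ be the determinant of the form
$\inner{\xi\Lambda}{\eta\Lambda}$ in an orthonormal basis of $\mathcal T$,
with $\delta(0)=1$. At a regular point $u\in\UU_p$, put
$\NN_u=\{\xi\in T_u\UU_p:u^*\xi=0\}$. With $n_p=\dim\UU_p-\dim K$, set
\begin{equation}\label{eq:b-w}
b_\alpha:=\frac{\inner{H_\alpha}{\Lambda^2}}{2\sinh(\alpha(H)/N)},\qquad
w_p:=\frac{2^{n_p/2}}{\vol K}\int_{\UU_p}\delta(\NN_u)^{1/2}\,du .
\end{equation}
We call $w_p$ the \emph{width factor} of the $p$th hidden space. Here and
below, a quotient of the form $0/0$ is given its limiting value as a function
of $H\in\fa$.

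\begin{theorem}[Entropy formula]\label{thm:main}
For every architecture and every $X\in\LL_{N0}$ with $\OO_X\neq\emptyset$,
\begin{equation}\label{eq:main}
\begin{aligned}
S(X)={}&(N-1)\log\vol K
+\frac12\sum_{\alpha\in R^+}m_\alpha
\log\left(b_\alpha^{N-1}\frac{\sinh\alpha(H)}{\sinh(\alpha(H)/N)}\right)\\
&+\frac12\log\left(N^{\dim\fm}\,\delta(\fm)^{N-1}\right)
+\sum_{p=1}^{N-1}\log w_p .
\end{aligned}
\end{equation}
If all frames in $\UU_p$ have the same range, then $w_p=1$. In particular, the
last sum vanishes for invertible $X$ in example \textup{(B)}.
\end{theorem}

No condition is placed on the rank of $X$ or on the multiplicities of its
singular values. The whole interaction between layers is expressed by the
roots of $G$, and each width factor involves one hidden space only. For
unconstrained layers the formula reads as follows. Write
$\van(\diag(x_1,\dots,x_r))=\prod_{s<l}(x_s-x_l)$. Let $c_\beta(d)$ be the
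volume of $O_d$, $U_d$, or $Sp_d$ for $\beta=1,2,4$, with $c_\beta(0)=1$.

\begin{corollary}[Arbitrary widths and rank]\label{cor:rect}
Consider the DLN over $\F$ with widths $d_0,\dots,d_N$. Let $X$ have rank
$r\le\min_pd_p$, and let $\Sigma=\diag(\sigma_1,\dots,\sigma_r)$ list its
nonzero singular values. Then
\begin{equation}\label{eq:rect}
\begin{aligned}
S(X)={}&\sum_{p=1}^{N-1}\left(\log\frac{c_\beta(d_p)}{c_\beta(d_p-r)}
+\frac{\beta(d_p-r)}{N}\log\det\Sigma\right)\\
&+\frac\beta2\log\frac{\van(\Sigma^2)}{\van(\Sigma^{2/N})}
+(\beta-1)\left(\frac r2\log N+\Bigl(1-\frac1N\Bigr)\log\det\Sigma\right).
\end{aligned}
\end{equation}
\end{corollary}

The case $d_0=\dots=d_N=r$ with distinct singular values is
\cite[Theorem~1.1]{CNK}. In that case, the Dyson index $\beta$ is confined to
$1,2,4$. Other values arise from example (B).

\begin{corollary}[Other Dyson indices]\label{cor:dyson}
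Write $x_s=\sigma_s^{2/N}$.
\begin{enumerate}
\item[(i)] Let $V$ be the space of $3\times3$ octonionic Hermitian matrices
with its trace form. Let $G\subset GL(V)$ be the group preserving the
determinant up to a scalar, so that $\fg=\R\oplus\mathfrak e_{6(-26)}$. For
$X\in G$, the map $(X^*X)^{1/2}$ is $K$-conjugate to $v\mapsto\Sigma v\Sigma$
for some $\Sigma=\diag(\sigma_1,\sigma_2,\sigma_3)>0$, and
\begin{align*}
S(X)={}&(N-1)\log\vol K+4\log\frac{\van(\Sigma^2)}{\van(\Sigma^{2/N})}
+14\log N\\
&+4(N-1)\sum_{s=1}^3\log\frac{x_1+x_2+x_3+3x_s}{6}\\
&+14(N-1)\log\frac{x_1x_2+x_1x_3+x_2x_3}{3}.
\end{align*}
\item[(ii)] Let $\beta\ne4$ be a positive integer, and let
$\Gamma_0,\dots,\Gamma_\beta$ be anticommuting symmetric involutions of $V$.
Let $G=G^*$ be an algebraic group whose Lie algebra
$\R\oplus\mathfrak{so}(\beta+1,1)$ is spanned by $I$, the $\Gamma_i$, and the
$\Gamma_i\Gamma_j$. Every $X\in G$ has singular values $\sigma_1\ge\sigma_2$,
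each repeated $\frac12\dim V$ times, and
\begin{align*}
S(X)={}&(N-1)\log\vol K+\frac\beta2\log\frac{\sigma_1^2-\sigma_2^2}{x_1-x_2}\\
&+\frac{\beta(\beta-1)}4\left(\log N+(N-1)\log\frac{x_1+x_2}2\right).
\end{align*}
\end{enumerate}
\end{corollary}

Thus the Vandermonde ratio occurs with $\beta=8$ for three singular values,
and with every positive integer $\beta$ for two. We do not obtain a model for
non-integer $\beta$, a question raised in \cite[Remark~1.2]{CNK}.

The reduction to tridiagonal matrices indexed by depth is due to Menon and Yu
\cite{MY}, and we evaluate their determinants by a recurrence as in
\cite{CNK}. Menon and Yu also observe that Stiefel manifolds should replace
orthogonal groups at lower rank, without carrying out that computation. Both
papers use that $\OO_X$ is an orbit of a compact group. In our setting it need
not be an orbit, or even a manifold, as example (C) with a nodal curve $Y_p$
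shows. The substitute for homogeneity is Lemma~\ref{lem:tangent}: by
\eqref{eq:architecture}, the form $u^*du$ on $\UU_p$ takes values in the fixed
Lie algebra $\fk$. Our parametrization of $\OO_X$ extends the common polar
factorization of Kotwal and Menon \cite[Proposition~2.1, Lemma~4.2]{KM}, which
for square layers already allows repeated and zero singular values. A
different entropy, defined by renormalizing the volume of the whole noncompact
fibre, is studied in \cite{PLSO}.

\subsection{Complex architectures and a Schubert formula}

For a general real architecture we leave $w_p$ as the integral
\eqref{eq:b-w}. Over $\C$ more can be said. Call an architecture
\emph{complex} if the $V_p$ are Hermitian spaces and the $\LL_{pq}$ are
complex algebraic sets of complex linear maps. In this case $\kappa=1/2$, and
$r$ denotes the complex rank of $X$.

For a partition $\nu$ with at most $r$ rows, let $s_\nu$ be the Schur
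polynomial and put $(r)_\nu=\prod_{(i,j)\in\nu}(r+j-i)$. If
$Y\subset\Gr(r,V)$ is a projective algebraic set of dimension $|\nu|$, let
$\deg_\nu(Y)$ be the pairing of the Schubert class of $\nu$ with the sum of
the top-dimensional components of $Y$. It is a nonnegative integer.

\begin{theorem}\label{thm:complex}
Let the architecture be complex, let $\OO_X\ne\emptyset$, and let
$1\le p\le N-1$. Then $Y_p:=\{\ran u:u\in\UU_p\}$ is a projective algebraic
subset of $\Gr(r,V_p)$. If $y$ is its complex dimension, then $w_p$ is a
homogeneous polynomial of degree $y$ in $\Lambda^2$, given by the Chern--Weil
integral \eqref{eq:chern-weil}. If $G=GL_\C(E)$, then
\begin{equation}\label{eq:schubert}
w_p=(2\pi)^{y}\sum_{|\nu|=y}\frac{\deg_\nu(Y_p)}{(r)_\nu}\,
s_\nu\bigl(\sigma_1^{2/N},\dots,\sigma_r^{2/N}\bigr),
\end{equation}
where $\sigma_1,\dots,\sigma_r$ are the nonzero singular values of $X$.
\end{theorem}

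In example (C) with $X$ of rank $r$, we have $G=GL_\C(E)$, and $Y_p$ is the
prescribed variety. The entropy is then that of the square complex DLN of
width $r$ plus $\sum_p\log w_p$. It therefore depends on the constraints only
through the homology classes of the $Y_p$.

\begin{remark}[Infinite depth]
Suppose that $V_p$ and $\LL_{pq}$ do not depend on $p,q,N$, so that $w_p=w$.
For $h\in\fa$, let $F(h)$ be the value of
$\frac12\sum_\alpha m_\alpha\log b_\alpha+\frac12\log\delta(\fm)+\log w$ at
$\Lambda=\exp h$. The function $F$ is smooth and independent of $N$, and it
enters \eqref{eq:main} as $(N-1)F(H/N)$. Hence, as $N\to\infty$,
\begin{multline*}
S(X)-(N-1)\bigl(\log\vol K+F(0)\bigr)-\frac{\dim K}2\log N\\
\longrightarrow dF_0(H)+\frac12\sum_{\alpha\in R^+}m_\alpha
\log\frac{\sinh\alpha(H)}{\alpha(H)} .
\end{multline*}
Up to a linear term, the renormalized entropy is half the logarithm of the
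Jacobian of the exponential map of the symmetric space $G/K$. This extends the
limits found in \cite{MY,CNK}.
\end{remark}

\subsection{Organization of the paper}

Section~\ref{sec:prelim} constructs the group $G$ and states the
parametrization of $\OO_X$ by frames, which is proved in
Section~\ref{sec:param}. Section~\ref{sec:metric} puts the induced metric in
block form. Section~\ref{sec:entropy} evaluates the blocks and proves the
results above.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Conventions and volumes}
If $P$ is positive semidefinite and $t\in\R$, then $P^t$ is the usual power on
$\ran P$ and zero on $\ker P$. In particular $\Lambda^0=e$. A map $u$ on $V_0$
with $u=ue$, for instance a frame, is identified with its restriction to $E$.

Let $M$ be a nonempty compact real algebraic set of dimension $n$. Its regular
points form an $n$-dimensional submanifold $M^\circ$, and $M\setminus M^\circ$
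is an algebraic set of smaller dimension \cite[\S3.3]{BCR}. The
$n$-dimensional Hausdorff measure of $M$ is positive and finite
\cite[\S3.4]{Fed}, and it vanishes on semialgebraic sets of smaller dimension.
Integrals over $M$ are taken over $M^\circ$.

\subsection*{The group and its roots}
The next lemma uses a classical argument of Chevalley; compare
\cite[\S I.17]{Knapp}.

\begin{lemma}\label{lem:powers}
If $P\in\LL_{00}$ is positive semidefinite, then $P^t\in\LL_{00}$ for all
$t\in\R$. Consequently $G$ is a closed subgroup of $GL(E)$ with $G^*=G$, it
contains every $\Lambda^t$, and $H\in\fp$.
\end{lemma}

\begin{proof}
Let $f$ be a polynomial vanishing on $\LL_{00}$. Diagonalizing $P$ shows that
$f(P^t)$ is a finite sum $\sum_jc_j\exp(\mu_jt)$ with distinct real $\mu_j$.
By \eqref{eq:architecture} it vanishes at all positive integers. If some $c_j$
were nonzero, the nonzero term with largest $\mu_j$ would dominate as
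$t\to\infty$. Hence $f(P^t)=0$ for all $t$, which is the first claim.

Taking $P=X^*X$ gives $\Lambda^t\in G$, and in particular $e\in G$. The set
$G$ is closed in $GL(E)$ and stable under products and adjoints. It is stable
under inverses because $g^{-1}=(g^*g)^{-1}g^*$. Finally,
$\exp(tH)=\Lambda^{Nt}\in G$ for all $t$, so $H\in\fp$.
\end{proof}

The operators $[h,\cdot\,]$, $h\in\fa$, are symmetric on $\fg$ and commute.
Their joint kernel is $\fm\oplus\fa$. Their other joint eigenspaces are the
root spaces $\fg_\alpha$, of dimension $m_\alpha$, and
$\fg_\alpha^*=\fg_{-\alpha}$. Taking skew parts gives the orthogonal
decomposition
\begin{equation}\label{eq:k-decomp}
\fk=\fm\oplus\bigoplus_{\alpha\in R^+}\fk_\alpha,\qquad
\fk_\alpha:=\bigl\{(Z-Z^*)/\sqrt2:Z\in\fg_\alpha\bigr\}.
\end{equation}
The map $Z\mapsto(Z-Z^*)/\sqrt2$ is an isometry from $\fg_\alpha$ onto
$\fk_\alpha$.

The group $K$ acts freely and isometrically on $\UU_p$ by right
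multiplication. If two frames $u,v\in\UU_p$ have the same range, then
$k=u^*v$ lies in $\LL_{00}\cap O(E)=K$ and $v=uk$. So the $K$-orbits are
exactly the sets of frames with a given range.

\subsection*{Parametrization of \texorpdfstring{$\OO_X$}{OX}}
Put $u_0=e$ and $u_N=X\Lambda^{-N}$. By Lemma~\ref{lem:powers}, these are
frames in $\UU_0$ and $\UU_N$.

\begin{proposition}\label{prop:param}
The map
\[
\yy_X:\UU_{N-1}\times\dots\times\UU_1\to\OO_X,\qquad
W_p=u_p\Lambda u_{p-1}^*\quad(1\le p\le N),
\]
is a bijection, with inverse $u_p=W_p\cdots W_1\Lambda^{-p}$.
\end{proposition}

\begin{remark}
When nonempty, $\OO_X$ is the set of admissible factorizations of $X$ of least
norm, as in \cite{LM} for square invertible layers. Indeed, the norm attains
its minimum among all unconstrained factorizations. Replacing $(W_{p+1},W_p)$
by $(W_{p+1}\exp(-tA),\exp(tA)W_p)$ and differentiating shows that minimizers
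are balanced. By Proposition~\ref{prop:param} for the unconstrained
architecture, all balanced factorizations have the same norm. So the
minimizers are exactly the balanced factorizations, and the admissible ones
form $\OO_X$.
\end{remark}

\section{Proof of Proposition 2.2}\label{sec:param}

We begin with a known identity for the partial products
$\Phi_p=W_p\cdots W_1$, $\Phi_0=I$; see for instance
\cite[Appendix~A.7]{Sharp}.

\begin{lemma}\label{lem:gram}
If $(W_N,\dots,W_1)$ is balanced and $P=W_1^*W_1$, then $\Phi_p^*\Phi_p=P^p$
for $1\le p\le N$.
\end{lemma}

\begin{proof}
We claim that $W_{p+1}^*W_{p+1}\Phi_p=\Phi_pP$ for $0\le p\le N-1$. For $p=0$
this is the definition of $P$. For $p\ge1$, balancedness and induction give
\[
W_{p+1}^*W_{p+1}\Phi_p=W_p\,W_p^*W_p\Phi_{p-1}=W_p\Phi_{p-1}P=\Phi_pP.
\]
Multiplying by $\Phi_p^*$ yields $\Phi_{p+1}^*\Phi_{p+1}=\Phi_p^*\Phi_pP$.
\end{proof}

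\begin{proof}[Proof of Proposition~\ref{prop:param}]
Given frames $u_p$, the map $W_p=u_p\Lambda u_{p-1}^*$ lies in
$\LL_{p0}\LL_{00}\LL_{0,p-1}\subset\LL_{p,p-1}$. Both $W_{p+1}^*W_{p+1}$ and
$W_pW_p^*$ equal $u_p\Lambda^2u_p^*$. Also $\Phi_p=u_p\Lambda^p$ for $p\ge1$,
so $\Phi_N=X$ and $u_p=\Phi_p\Lambda^{-p}$. Thus $\yy_X$ maps into $\OO_X$ and
is injective.

Conversely, take a point of $\OO_X$. Lemma~\ref{lem:gram} gives $P^N=X^*X$, so
$P=\Lambda^2$. Define $u_p=\Phi_p\Lambda^{-p}$ for $0\le p\le N$, which agrees
with the earlier definitions of $u_0$ and $u_N$. By Lemmas~\ref{lem:powers}
and~\ref{lem:gram}, $u_p\in\UU_p$, and by construction
$W_pu_{p-1}=u_p\Lambda$.

Suppose that $W_p^*W_p=u_{p-1}\Lambda^2u_{p-1}^*$, as is true for $p=1$. Then
$W_p$ vanishes on $(\ran u_{p-1})^\perp$, so
\[
W_p=W_pu_{p-1}u_{p-1}^*=u_p\Lambda u_{p-1}^* .
\]
If $p<N$, balancedness now gives $W_{p+1}^*W_{p+1}=u_p\Lambda^2u_p^*$. By
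induction, the point lies in the image of $\yy_X$.
\end{proof}

The tangent spaces of the factors split in the same way at every regular
point.

\begin{lemma}\label{lem:tangent}
For $u\in\UU_p^\circ$ there is an orthogonal decomposition
$T_u\UU_p=u\fk\oplus\NN_u$. In particular, $\dim\NN_u=n_p$.
\end{lemma}

\begin{proof}
For $a\in\fk$ the curve $u\exp(ta)$ lies in $\UU_p$, so
$u\fk\subset T_u\UU_p$. Now let $u(t)$ be any smooth curve in $\UU_p$ with
$u(0)=u$. By \eqref{eq:architecture}, $g(t)=u^*u(t)$ lies in $\LL_{00}$. It
satisfies $g(t)=eg(t)e$ and $g(0)=e$, so $g(t)\in G$ for small $t$. Therefore
$a:=u^*\dot u(0)$ lies in $\fg$. Differentiating $u(t)^*u(t)=e$ shows that $a$
is skew, so $a\in\fk$. Then $\xi=\dot u(0)-ua$ is tangent to $\UU_p$ and
$u^*\xi=0$. The summands are orthogonal because
$\inner{ua}{\xi}=\inner{a}{u^*\xi}$.
\end{proof}

\section{The induced metric on the balanced factorizations}\label{sec:metric}

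\subsection*{Inner products on the Lie algebra}
Put $\theta_\alpha=\alpha(H)/N$, and for $a,a'\in\fk$ define
\[
B(a,a')=\inner{a\Lambda}{a'\Lambda},\qquad
C(a,a')=\inner{a\Lambda}{\Lambda a'} .
\]

\begin{lemma}\label{lem:forms}
The forms $B$ and $C$ are symmetric, and the summands of \eqref{eq:k-decomp}
are mutually orthogonal for both. On $\fm$ we have $B=C$. On $\fk_\alpha$ we
have
\[
C=b_\alpha\inner\cdot\cdot,\qquad
B=b_\alpha\cosh\theta_\alpha\,\inner\cdot\cdot .
\]
Moreover, $b_\alpha$ extends to a positive analytic function of $H\in\fa$.
\end{lemma}

\begin{proof}
Choose a real orthonormal basis of $E$ in which every $h\in\fa$ is diagonal,
with entries $\mu_i(h)$. Then $\Lambda$ has entries
$\ell_i=\exp(\mu_i(H)/N)$. Since $a$ and $a'$ are skew,
\[
B(a,a')=\kappa\sum_{i,j}a_{ij}a'_{ij}\frac{\ell_i^2+\ell_j^2}2,\qquad
C(a,a')=\kappa\sum_{i,j}a_{ij}a'_{ij}\,\ell_i\ell_j .
\]
An element of $\fg_\alpha$ is supported on the entries with
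$\mu_i-\mu_j=\alpha$. So $\fk_\alpha$ is supported where
$\mu_i-\mu_j=\pm\alpha$, and $\fm$ is supported where $\mu_i=\mu_j$. These
supports are disjoint, which gives the orthogonality. On them the ratio
$(\ell_i^2+\ell_j^2)/(2\ell_i\ell_j)$ equals $\cosh\theta_\alpha$ and $1$,
respectively. This gives the relations between $B$ and $C$.

It remains to compute $C(a,a)$ for $a=(Z-Z^*)/\sqrt2$, where $Z\in\fg_\alpha$
and $\|Z\|=1$. The supports of $Z$ and $Z^*$ are disjoint, so
\begin{equation}\label{eq:Caa}
C(a,a)=\kappa\sum_{i,j}Z_{ij}^2\,\ell_i\ell_j .
\end{equation}
For every diagonal matrix $D$,
\begin{equation}\label{eq:bracket}
\inner{[Z,Z^*]}{D}=\kappa\sum_{i,j}Z_{ij}^2\,(D_{ii}-D_{jj}).
\end{equation}
The element $[Z,Z^*]\in\fg$ is symmetric and commutes with $\fa$, so it lies
in $\fa$ by maximality. For $D=h\in\fa$ the right side of \eqref{eq:bracket}
is $\alpha(h)$, and hence $[Z,Z^*]=H_\alpha$. Next take $D=\Lambda^2$. On the
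support of $Z$ we have $\ell_i^2-\ell_j^2=2\ell_i\ell_j\sinh\theta_\alpha$, so
\[
\inner{H_\alpha}{\Lambda^2}=2\sinh\theta_\alpha\;C(a,a).
\]
Thus $C(a,a)=b_\alpha$ when $\theta_\alpha\ne0$. The computation is valid for
every $H\in\fa$ with $\Lambda=\exp(H/N)$, and \eqref{eq:Caa} is positive and
analytic in $H$. This gives the extension of $b_\alpha$, and the same identity
when $\theta_\alpha=0$. Polarization completes the proof.
\end{proof}

\subsection*{Tridiagonal blocks}
Let $T(\theta)$ be the tridiagonal matrix of size $N-1$ with $2\cosh\theta$ on
the diagonal and $-1$ next to it.

\begin{proposition}\label{prop:blocks}
At each point of $\UU_{N-1}^\circ\times\dots\times\UU_1^\circ$ there is an
orthonormal tangent basis in which the pullback by $\yy_X$ of the ambient
metric is block diagonal, with the following blocks:
\begin{itemize}
\item $m_\alpha$ copies of $b_\alpha T(\theta_\alpha)$, for each
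$\alpha\in R^+$;
\item the Kronecker product $T(0)\otimes B|_\fm$;
\item the form $2\inner{\xi\Lambda}{\eta\Lambda}$ on $\NN_{u_p}$, for each
$1\le p\le N-1$.
\end{itemize}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:tangent}, a tangent vector has components
$\dot u_p=u_pa_p+\xi_p$ with $a_p\in\fk$ and $\xi_p\in\NN_{u_p}$. Its squared
length is $\sum_p(\|a_p\|^2+\|\xi_p\|^2)$. Set $a_0=a_N=0$ and
$\xi_0=\xi_N=0$. Differentiating $W_p=u_p\Lambda u_{p-1}^*$ gives
\[
\dot W_p=u_p(a_p\Lambda-\Lambda a_{p-1})u_{p-1}^*
+\xi_p\Lambda u_{p-1}^*+u_p\Lambda\xi_{p-1}^* .
\]
The three terms are mutually orthogonal, because $u_p^*\xi_p=0$ and
$u_{p-1}^*\xi_{p-1}=0$. Frames are isometries on $E$, so
\[
\|\dot W_p\|^2=\|a_p\Lambda-\Lambda a_{p-1}\|^2
+\|\xi_p\Lambda\|^2+\|\xi_{p-1}\Lambda\|^2 .
\]
Sum over $p$ and use $\|\Lambda a\|=\|a\Lambda\|$ for skew $a$. The result is
\[
\sum_{p=1}^N\|\dot W_p\|^2
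=2\sum_{p=1}^{N-1}B(a_p,a_p)-2\sum_{p=2}^{N-1}C(a_p,a_{p-1})
+2\sum_{p=1}^{N-1}\|\xi_p\Lambda\|^2 .
\]
Expand every $a_p$ in one orthonormal basis of $\fk$ adapted to
\eqref{eq:k-decomp}. Lemma~\ref{lem:forms} turns the first two sums into the
first two kinds of blocks.
\end{proof}

The blocks that couple different layers do not depend on the point. Each of
the remaining blocks depends on a single frame.

\section{Entropy and the Schubert formula}\label{sec:entropy}

\subsection*{Determinants and volume}

\begin{lemma}\label{lem:det}
We have $\det T(\theta)=\sinh(N\theta)/\sinh\theta$, and $\det T(0)=N$.
\end{lemma}

\begin{proof}
The leading principal minors satisfy
$D_n=2\cosh\theta\,D_{n-1}-D_{n-2}$, with $D_0=1$ and $D_1=2\cosh\theta$. The
solution is $D_n=\sinh((n+1)\theta)/\sinh\theta$, which is $n+1$ at
$\theta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:det}, the first two kinds of blocks in
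Proposition~\ref{prop:blocks} have total determinant
\[
\Delta=N^{\dim\fm}\,\delta(\fm)^{N-1}\prod_{\alpha\in R^+}
\left(b_\alpha^{N-1}\frac{\sinh(N\theta_\alpha)}{\sinh\theta_\alpha}
\right)^{m_\alpha}>0 .
\]
So $\yy_X$ is an immersion on $\prod_p\UU_p^\circ$, with Jacobian
$\Delta^{1/2}\prod_p2^{n_p/2}\delta(\NN_{u_p})^{1/2}$.

By Proposition~\ref{prop:param}, $\yy_X$ is a polynomial bijection. Hence
$\dim\OO_X=\sum_p\dim\UU_p$, and the image of the complement of
$\prod_p\UU_p^\circ$ is semialgebraic of smaller dimension. The area formula
and Fubini's theorem give
\[
\vol(\OO_X)=\Delta^{1/2}\prod_{p=1}^{N-1}2^{n_p/2}
\int_{\UU_p}\delta(\NN_u)^{1/2}\,du
=\Delta^{1/2}(\vol K)^{N-1}\prod_{p=1}^{N-1}w_p .
\]
This is \eqref{eq:main}. If all frames in $\UU_p$ have the same range, then
$\UU_p=uK$ is isometric to $K$. In that case $n_p=0$ and $w_p=1$.
\end{proof}

\subsection*{Evaluation of the root data}
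Write $\lambda_s=\sigma_s^{1/N}$. If $\alpha(H)=\log(\sigma_s/\sigma_l)$, then
\begin{equation}\label{eq:typeA}
2\sinh\theta_\alpha=\frac{\lambda_s^2-\lambda_l^2}{\lambda_s\lambda_l},\qquad
(\lambda_s\lambda_l)^{N-1}\frac{\sinh(N\theta_\alpha)}{\sinh\theta_\alpha}
=\frac{\sigma_s^2-\sigma_l^2}{\lambda_s^2-\lambda_l^2}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:rect}]
Identify $E$ with $\F^r$ by a basis of right singular vectors. Then
$G=GL_r(\F)$ and $H=\log\Sigma$. Let $\fa$ be the real diagonal matrices. The
positive roots are $h\mapsto h_s-h_l$ for $s<l$, each of multiplicity $\beta$.
Here $\inner{H_\alpha}{\Lambda^2}=\lambda_s^2-\lambda_l^2$, so
$b_\alpha=\lambda_s\lambda_l$, and \eqref{eq:typeA} gives the Vandermonde
term. The algebra $\fm$ consists of the imaginary diagonal matrices. It has
dimension $(\beta-1)r$, and $\delta(\fm)=\prod_s\lambda_s^{2(\beta-1)}$. This
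gives the last term of \eqref{eq:rect}.

The set $\UU_p$ is the Stiefel manifold of orthonormal $r$-frames in
$\F^{d_p}$. The space $\NN_u$ is a copy of the $(d_p-r)\times r$ matrices over
$\F$, so $\delta(\NN_u)^{1/2}=(\det\Sigma)^{\beta(d_p-r)/N}$. Give $\UU_p$ the
metric $\|a\|^2+2\|\xi\|^2$, whose total volume is $2^{n_p/2}\vol\UU_p$.
Sending a unitary matrix over $\F$ of size $d_p$ to its first $r$ columns is a
Riemannian submersion onto this metric, since $\xi$ appears twice in a
skew-Hermitian matrix. Its fibres have volume $c_\beta(d_p-r)$. Therefore
\[
w_p\vol K=\frac{c_\beta(d_p)}{c_\beta(d_p-r)}(\det\Sigma)^{\beta(d_p-r)/N},
\]
which gives the first sum in \eqref{eq:rect}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dyson}]
In both parts $w_p=1$.

(i) We use the following standard facts \cite{Baez,FK}. The group $G$ is
stable under adjoints. The maps $v\mapsto hv+vh$, with
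$h=\diag(h_1,h_2,h_3)$ real, form a maximal abelian subspace $\fa$ of $\fp$,
and every element of $\fp$ is $K$-conjugate into it. The roots are $h_s-h_l$,
each of multiplicity $8$. The algebra $\fm\cong\mathfrak{so}(8)$ annihilates
the diagonal entries of $v$. It acts on the three off-diagonal entries by its
three $8$-dimensional representations, which differ by automorphisms.

We may thus assume that $H$ corresponds to $h=\log\Sigma$, so that $\Lambda^2$
multiplies the $(s,l)$ entry by $x_sx_l$. Let $A\in\fa$ correspond to
$\diag(1,-1,0)$. Its pairing with the element corresponding to $h$ is
\[
\kappa\bigl(4(h_1-h_2)+8(h_1+h_3)-8(h_2+h_3)\bigr)=12\kappa(h_1-h_2).
\]
For $\alpha=h_1-h_2$ we get $H_\alpha=A/(12\kappa)$, and hence
\[
\inner{H_\alpha}{\Lambda^2}=\frac{2x_1^2-2x_2^2+8x_3(x_1-x_2)}{12},\qquad
b_\alpha=\lambda_1\lambda_2\,\frac{x_1+x_2+4x_3}{6}.
\]
The other roots follow by permuting indices. Automorphisms preserve the
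Killing form, so the three representations of $\fm$ have the same trace form.
Consequently $B=\frac13(x_1x_2+x_1x_3+x_2x_3)\inner\cdot\cdot$ on $\fm$, which
has dimension $28$. Substitute these values and \eqref{eq:typeA} into
\eqref{eq:main}.

(ii) The space $\fp$ is spanned by $I$ and the $\Gamma_i$. After an orthogonal
change of generators, $H$ lies in $\fa=\R I+\R\Gamma_0$ and
\[
\Lambda^2=\tfrac12(x_1+x_2)I+\tfrac12(x_1-x_2)\Gamma_0 .
\]
Since $\Gamma_0$ is traceless, both eigenvalues have multiplicity
$\frac12\dim V$. There is one positive root, with $\alpha(I)=0$ and
$\alpha(\Gamma_0)=2$. Its root space has the basis $(I+\Gamma_0)\Gamma_i$,
$1\le i\le\beta$. We have $H_\alpha=2\Gamma_0/\|I\|^2$, so
$\inner{H_\alpha}{\Lambda^2}=x_1-x_2$ and $b_\alpha=\lambda_1\lambda_2$.

The algebra $\fm\cong\mathfrak{so}(\beta)$ is spanned by the
$\Gamma_i\Gamma_j$ with $1\le i<j\le\beta$. For two such elements $a,a'$, the
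matrix $a^*a'\Gamma_0$ is, up to sign, a product of one, three, or five
distinct generators. In the first two cases a repeated generator has
cancelled. In the third case $\beta\ge5$, because $\beta\ne4$. So some
generator is always absent from the product and anticommutes with it, and the
trace vanishes. Hence $B=\frac12(x_1+x_2)\inner\cdot\cdot$ on $\fm$, and
\eqref{eq:main} gives the formula.
\end{proof}

\subsection*{The Schubert formula}
The argument below follows two classical ideas. One is Wirtinger's formula for
the volume of a projective variety \cite{GH}, which gives the case $r=1$ of
\eqref{eq:schubert}. The other is the polynomial dependence of reduced volumes
on the level of a moment map, due to Duistermaat and Heckman \cite{DH}.

\begin{proof}[Proof of Theorem~\ref{thm:complex}]
Drop the index $p$ from $\UU_p$ and $Y_p$, identify $E$ with $\C^r$, and let
$\tr$ be the complex trace. Write $\rho:\UU\to Y$ for the map
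$u\mapsto\ran u$.

We first show that $Y$ is algebraic. If $W\in\LL_{p0}$ has rank $r$ and
$W=We$, then $W(W^*W)^{-1/2}$ is a frame with the same range, by
Lemma~\ref{lem:powers}. These $W$ form a locally closed complex algebraic set
containing $\UU$, and $Y$ is its image under the regular map $W\mapsto\ran W$.
So $Y$ is constructible. It is also compact, being the image of $\UU$, and is
therefore Zariski closed.

The fibres of $\rho$ are free $K$-orbits, so $\dim\UU=\dim K+2y$ and $n_p=2y$.
The set $\UU\setminus\UU^\circ$ is $K$-invariant, so its image is a compact
semialgebraic set of real dimension less than $2y$. Remove this image from the
$y$-dimensional smooth locus of $Y$, and call the result $Y'$. Counting
dimensions shows that $Y'$ has full measure in $Y$, and $\rho^{-1}(Y')$ has
full measure in $\UU$.

For $u\in\rho^{-1}(Y')$, we have
$d\rho(ua+\xi)=\xi u^*\in\Hom_\C(\ran u,(\ran u)^\perp)$. This map is
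isometric on $\NN_u$, so by dimension it carries $\NN_u$ onto $T_{\rho(u)}Y'$.
Thus $\rho$ is a principal $K$-bundle and a Riemannian submersion over $Y'$,
with fibres isometric to $K$. Since $\xi\mapsto\xi u^*$ is complex linear,
$\NN_u$ is a complex subspace. With $dk$ the Haar probability measure, we
obtain
\begin{equation}\label{eq:fibre}
w_p=2^y\int_{Y'}\int_K\delta(\NN_{uk})^{1/2}\,dk\;d\!\vol_{Y'} ,
\end{equation}
where $u$ is any frame over the point of integration.

Introduce the matrix-valued forms
\[
\Xi=(I-uu^*)\,du,\qquad \Omega=-\frac{i}{2\pi}\,\Xi^*\wedge\Xi .
\]
By Lemma~\ref{lem:tangent}, $u^*du$ is a connection on the $K$-bundle, and its
curvature is
\[
du^*\wedge du+u^*du\wedge u^*du=\Xi^*\wedge\Xi .
\]
We regard $\Omega_u$ as an $r\times r$ matrix of $2$-forms on $T_{\rho(u)}Y'$.
Then $\Omega_{uk}=k^*\Omega_uk$.

The quantity $\delta(\NN_u)^{1/2}d\!\vol_{Y'}$ is the volume form of the
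Hermitian metric $\|\xi\Lambda\|^2$ on $T_{\rho(u)}Y'\cong\NN_u$. It therefore
equals $\omega^y/y!$, where
\[
\omega=\frac i2\sum_{j,s}(\Xi\Lambda)_{js}\wedge\overline{(\Xi\Lambda)_{js}}
=\pi\tr(\Lambda^2\Omega_u)
\]
is the fundamental form of that metric. So \eqref{eq:fibre} becomes
\begin{equation}\label{eq:chern-weil}
w_p=\frac{(2\pi)^y}{y!}\int_{Y'}\int_K
\bigl(\tr(\Lambda^2k^*\Omega k)\bigr)^y\,dk .
\end{equation}
The inner integral is a $K$-invariant polynomial in the curvature. The data
$K$, $Y'$, and $\Omega$ depend on $X$ only through $E$. Hence $w_p$ is a
homogeneous polynomial of degree $y$ in $\Lambda^2$.

Now suppose that $K=U_r$. Let $f^\nu$ be the number of standard tableaux of
shape $\nu$, and evaluate $s_\nu$ on a matrix through its eigenvalues. For
complex $r\times r$ matrices $A$ and $A'$,
\[
(\tr A)^y=\sum_{|\nu|=y}f^\nu s_\nu(A),\qquad
\int_{U_r}s_\nu(Ak^*A'k)\,dk=\frac{s_\nu(A)s_\nu(A')}{s_\nu(I)} .
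\]
The first identity is Frobenius' formula \cite[\S I.7]{Mac}. The second
follows from Schur's lemma for the polynomial representation with character
$s_\nu$. The hook length and hook content formulas give
$f^\nu/(y!\,s_\nu(I))=1/(r)_\nu$ \cite[\S\S I.3, I.5]{Mac}. Together these
yield
\[
\frac1{y!}\int_{U_r}\bigl(\tr(Ak^*A'k)\bigr)^y\,dk
=\sum_{|\nu|=y}\frac{s_\nu(A)s_\nu(A')}{(r)_\nu}.
\]
This is a polynomial identity in the entries of $A'$. Since $2$-forms commute,
we may substitute $A'=\Omega$ and $A=\Lambda^2$, and \eqref{eq:chern-weil}
becomes
\[
w_p=(2\pi)^y\sum_{|\nu|=y}\frac{s_\nu(\Lambda^2)}{(r)_\nu}
\int_{Y'}s_\nu(\Omega).
\]
On the Grassmannian, $\Xi^*\wedge\Xi$ is the curvature of the tautological
bundle in the frame $u$. So $s_\nu(\Omega)$ is the restriction of a closed
form representing the Schur polynomial in the Chern roots of the dual bundle,
which is the Schubert class of $\nu$. Integrating a closed form over the
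smooth locus of a projective variety gives its pairing with the fundamental
class \cite[Chapters~0, 1, 3]{GH}. Hence
$\int_{Y'}s_\nu(\Omega)=\deg_\nu(Y)$, and \eqref{eq:schubert} follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Baez} J.~C. Baez, \emph{The octonions}, Bull. Amer. Math. Soc.
\textbf{39} (2002), 145--205.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic
Geometry}, Springer, 1998.

\bibitem{CNK} L.~Contreras, M.~Nahas, and T.~Kotwal, \emph{On the entropy
formula for real, complex, and quaternionic deep linear networks},
arXiv:2606.16579 (2026).

\bibitem{DH} J.~J. Duistermaat and G.~J. Heckman, \emph{On the variation in
the cohomology of the symplectic form of the reduced phase space}, Invent.
Math. \textbf{69} (1982), 259--268.

\bibitem{FK} J.~Faraut and A.~Kor\'anyi, \emph{Analysis on Symmetric Cones},
Oxford University Press, 1994.

\bibitem{Fed} H.~Federer, \emph{Geometric Measure Theory}, Springer, 1969.

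\bibitem{GH} P.~Griffiths and J.~Harris, \emph{Principles of Algebraic
Geometry}, Wiley, 1978.

\bibitem{Knapp} A.~W. Knapp, \emph{Lie Groups Beyond an Introduction}, 2nd
ed., Birkh\"auser, 2002.

\bibitem{KM} T.~Kotwal and G.~Menon, \emph{Special Lagrangian cones in deep
learning}, arXiv:2609.20159 (2026).

\bibitem{LM} K.~Lindsey and G.~Menon, \emph{Regularization implies
balancedness in the deep linear network}, arXiv:2511.01137 (2025).

\bibitem{Mac} I.~G. Macdonald, \emph{Symmetric Functions and Hall
Polynomials}, 2nd ed., Oxford University Press, 1995.

\bibitem{MY} G.~Menon and T.~Yu, \emph{An entropy formula for the Deep Linear
Network}, arXiv:2509.09088 (2025).

\bibitem{Sharp} \emph{Minimal sharpness of linear networks}, arXiv:2612.07630
(2026).

\bibitem{PLSO} V.~Portilheiro, S.~Liebana, A.~Saxe, and P.~Orbanz,
\emph{Renormalized entropy from symmetries: simplicity bias and neural heat
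death}, arXiv:2611.27889 (2026).

\end{thebibliography}

\end{document}
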